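# The Global Stability Threshold of Velocity-Regularized Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the learning rate of VRMomentum, the momentum core of Velocity-Regularized Adam (VRAdam), can be before global stability on quadratics is lost. Vaidhyanathan et al. (2026) state that the method is globally stable up to the edge of stability $\alpha_0L=2(1+\beta)/(1-\beta)$, but their proof needs $\alpha_0L<2(1+\beta)/(1+\alpha_1)$, where $\alpha_1$ is the learning rate clip. We prove stability on the full range for $\beta\le1/5$, disprove it at $\beta=0.9$, and find the true threshold as $\beta\to1$. With any finite clip, it is of exact order $(1-\beta)^{-1/3}$. Without the clip, it is asymptotic to
$$\frac{27\pi^2}{2(1-\beta)\ln^3\frac1{1-\beta}}.$$
The stability conditions cover all initial states and do not depend on the dimension or the condition number. The matching obstructions are periodic orbits in one dimension.

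## 1 Introduction

Neural networks are often trained near the largest learning rate that the local curvature permits (Cohen et al., 2021). VRAdam (Vaidhyanathan et al., 2026) is designed for this regime: it lowers the learning rate when the momentum buffer is large. The central stability result of that paper, its Theorem 4.1, asserts that on a quadratic this gate gives global exponential stability whenever ungated momentum is stable.

However, a learning rate that varies in step with an oscillation can feed energy into it. Global stability depends on whether friction removes this energy in time. We bound both effects from above and below. Our contributions are:

- a stability guarantee for $\alpha_0L\le(1-\beta)^{-1/3}$ and every clip, whereas the earlier argument is confined to $\alpha_0L<4$;
- periodic orbits showing that the exponent $1/3$ is optimal for every finite clip;
- the asymptotic threshold of the unclipped gate, including its constant;
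- a proof that the failures also occur from the usual initialization $v_0=0$.

## 2 Background

**VRMomentum.** Let $f(x)=\frac12x^\top Hx$ on $\mathbb R^d$, with $0\prec H\preceq LI$. For $\beta\in[0,1)$, $\alpha_0,\beta_3>0$ and $\alpha_1\in(0,\infty]$, the state $z_t=(x_t,v_t)$ evolves by
$$v_t=\beta v_{t-1}+(1-\beta)Hx_{t-1},\qquad x_t=x_{t-1}-\frac{\alpha_0\,v_t}{1+\min(\beta_3|v_t|^2,\alpha_1)}.$$

**Edge of stability.** The linearization at the origin is Schur stable for all such $H$ exactly when
$$\alpha_0L<B:=\frac{2(1+\beta)}{1-\beta}.$$
Vaidhyanathan et al. claim global stability under this condition. Their Lyapunov construction, however, also requires $\alpha_0^2L<2(1+\beta)\eta_{\min}$, where $\eta_{\min}=\alpha_0/(1+\alpha_1)$. This does not follow from $\alpha_0L<B$.

**Global threshold.** Call the method *stable* on $H$ if there is $\rho<1$ such that, on each bounded set of initial states, $|z_t|\le C\rho^t|z_0|$ for some $C$. Both $\rho$ and $C$ may depend on $H$ and the hyperparameters. Let $B_*(\beta,\alpha_1)$ be the supremum of the numbers $b$ such that the method is stable, in every dimension, whenever $\alpha_0L\le b$. Linearization gives $B_*\le B$.

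For $\alpha_1=\infty$, no single $C$ can serve all initial states, because the steps are bounded.

## 3 Method

We eliminate the position and study the momentum buffer alone. Set
$$\delta=1-\beta,\quad A=\delta\alpha_0H,\quad a=\delta\alpha_0L,\quad u_t=\sqrt{\beta_3}\,v_t,\quad p_t=u_t-u_{t-1}.$$
The map $z_t\mapsto(u_t,u_{t+1})$ is a linear isomorphism. Subtracting consecutive updates of $v$ gives
$$p_{t+1}=\beta p_t-A\phi(u_t),\qquad \phi(u)=\frac{u}{1+\min(|u|^2,\alpha_1)}. \tag{1}$$
Here $\phi=\nabla K$, where $K(u)=\frac12\ln(1+|u|^2)$ for $|u|^2\le\alpha_1$ and $K$ is quadratic outside this ball. Away from the clipping sphere, $-\frac18I\preceq\nabla^2K\preceq I$. Thus (1) describes a particle with friction $\delta$ in the potential $K$.

A *stationary solution* is a uniformly bounded stationary random sequence $(u_t)_{t\in\mathbb Z}$ satisfying (1). Working with such solutions makes all telescoping terms vanish in expectation.

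**Lemma 3.1.** *Let $\alpha_0L<B$. If every stationary solution has $\mathbb E|p_0|^2=0$, the method is stable. If also $\alpha_1<\infty$, one constant $C$ serves all initial states.*

*Proof.* We first show that orbits are bounded. For $\alpha_1<\infty$, (1) is a bounded perturbation of the Schur stable recursion with matrix $A/(1+\alpha_1)$. Hence
$$|z_t|\le C\rho^t|z_0|+C. \tag{2}$$
For $\alpha_1=\infty$, the sequence $p_t$ is bounded because $\phi$ is. The vector $y_t=u_t+\beta p_t/\delta$ satisfies $y_{t+1}=y_t-A\phi(u_t)/\delta$. The increment of $y_t^\top A^{-1}y_t$ therefore tends to $-2/\delta$ as $|u_t|\to\infty$, so $y_t$ is bounded.

The origin is locally exponentially stable. If an orbit does not converge to it, its limit set is compact, invariant and omits the origin. By the Krylov–Bogolyubov theorem this set carries an invariant probability measure, which defines a stationary solution. By hypothesis $p_t=0$ almost surely. Then (1) forces $u_t=0$, a contradiction.

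So all orbits converge. Compactness and local exponential stability give the exponential bound on bounded sets. For $\alpha_1<\infty$, use (2) until $\rho^t|z_0|\le1$, and then use the bound on the ball of radius $2C$. ∎

## 4 Analysis

### 4.1 Stability of VRMomentum

**Theorem 4.1 (Global stability threshold).**

**(a)** *Let $\beta\in[0,1)$, $\alpha_1\in(0,\infty]$ and $b=\alpha_0L$. The method is stable if*
$$\frac1b-\frac1B>\min\Big\{\frac9{64},\ \frac54\sqrt{b/B}\Big\}, \tag{3}$$
*and in particular if $b\le(1-\beta)^{-1/3}$. For $\beta\le1/5$, it is stable whenever $b<B$. In these cases, if $\alpha_1<\infty$, the origin is globally uniformly exponentially stable.*

**(b)** *For each $\alpha_1<\infty$ there is $C(\alpha_1)$ such that, for all $\beta$,*
$$(1-\beta)^{-1/3}\le B_*(\beta,\alpha_1)\le C(\alpha_1)(1-\beta)^{-1/3}.$$

**(c)** *Without the clip,*
$$\lim_{\beta\to1}\ (1-\beta)\ln^3\Big(\frac1{1-\beta}\Big)\,B_*(\beta,\infty)=\frac{27\pi^2}{2}.$$

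*Proof of (a).* Take a stationary solution and let $S=\mathbb E|p_0|^2$. With $q_t=p_{t+1}-p_t$ and $s_t=(p_{t+1}+p_t)/2$, equation (1) reads
$$\tfrac{1+\beta}2\,q_t+\delta s_t=-A\phi(u_t). \tag{4}$$
Write $\Delta\phi=\phi(u_1)-\phi(u_0)$. Pairing (4) with $q_0$ gives $\frac{1+\beta}2\mathbb E|q_0|^2=\mathbb E[p_1\cdot A\Delta\phi]\le aS$. Hence
$$\mathbb E|q_0|^2\le\frac{4b}{B}S,\qquad \mathbb E|s_0|^2=S-\tfrac14\mathbb E|q_0|^2\ge\Big(1-\frac bB\Big)S. \tag{5}$$
Let $E=K(u_1)-K(u_0)-\frac12(\phi(u_0)+\phi(u_1))\cdot p_1$ be the energy error of one step. Pairing (4) with $A^{-1}s_0$ gives
$$\mathbb E E=\delta\,\mathbb E[s_0^\top A^{-1}s_0]\ge\Big(\frac1b-\frac1B\Big)S. \tag{6}$$

For $P=|p_1|>0$, put $\nu=p_1/P$ and $k(r)=K(u_0+r\nu)$. Then
$$E=\int_0^P\Big(\frac P2-r\Big)k''(r)\,dr,\qquad |E|\le\frac{P^2}8\operatorname*{osc}_{(0,P)}k''\le\frac9{64}P^2. \tag{7}$$

To improve this bound on average, consider the bounded monotone field
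$$w(u)=\frac{2u}{\sqrt{1+|u|^2}}+\frac{u}{2|u|}\mathbf 1_{\{|u|^2>\alpha_1\}},\qquad |w|\le\frac52.$$
On the line through $u_0$ and $u_1$, write $y=\nu\cdot u$ and $1+|u|^2=m^2+y^2$, with $m\ge1$ constant. The function $\nu\cdot w$ is nondecreasing in $y$, and its increase dominates the variation of $k''$:

- Inside the clipping sphere, $|k'''|=|\operatorname{Re}2(y+im)^{-3}|\le2m^2(m^2+y^2)^{-3/2}=\frac d{dy}(\nu\cdot w)$.
- On the sphere, $k''$ jumps by $2y^2/(1+\alpha_1)^2$ in absolute value. This is at most $|y|/(2\sqrt{\alpha_1})$, the jump of $\nu\cdot w$.
- Outside the sphere, $k''$ is constant.

Thus $8|E|\le|p_1|\,p_1\cdot(w(u_1)-w(u_0))$. Stationarity, Cauchy–Schwarz and (5) give
$$8\,\mathbb E|E|\le\mathbb E\big[w(u_0)\cdot(|p_0|p_0-|p_1|p_1)\big]\le\tfrac52\,\mathbb E\big[(|p_0|+|p_1|)|q_0|\big]\le10\sqrt{b/B}\,S.$$
Together with (6) and (7), this shows that (3) forces $S=0$. Lemma 3.1 applies.

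Now suppose $b\le\delta^{-1/3}$. If $\delta\ge\frac12$, then $1/b-1/B\ge2^{-1/3}-\frac12>\frac9{64}$. If $\delta\le\frac12$, then $B\ge3/\delta$, so
$$1-\frac bB>\frac34>\frac5{4\sqrt3}\ge\frac54\,b\sqrt{b/B}.$$
In both cases (3) holds.

Finally, let $\beta\le\frac15$ and $b<B$, and put $\epsilon=\delta/(1+\beta)\ge\frac23$. The function $F=K+|u|^2/16$ is convex and $\frac98$-smooth, so $F(u_0)\ge F(u_1)-\nabla F(u_1)\cdot p_1+\frac49|\nabla F(u_1)-\nabla F(u_0)|^2$. This rearranges to
$$E\le\tfrac49(\Delta\phi+p_1/8)\cdot(p_1-\Delta\phi).$$
Consider an eigendirection of $A$ with eigenvalue $(1+\beta)x$, where $0<x<2$. By (4), $\Delta\phi$ is obtained from $p$ by the Fourier multiplier $(y-i\epsilon\sin\omega)/x$, where $y=1-\cos\omega$. Let $\sigma_x$ be the spectral measure of $p$ in this direction. The equality in (6) gives
$$\sum_x\frac1{x^2}\int\Big[(2-y)\big(\tfrac98\epsilon x+\epsilon^2y\big)-(x-y)\big(y+\tfrac x8\big)\Big]d\sigma_x\le0,$$
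summed over an eigenbasis. The bracket is positive for $y>x$. For $y\le x$, we have $x-y\le\frac x2(2-y)$, so the bracket is at least $(2-y)(\frac58x-\frac59y)>0$. Hence $S=0$. ∎

### 4.2 Periodic orbits of the clipped gate

*Proof of (b).* Part (a) gives the lower bound. Since $B_*\le B$, it suffices to prove the upper bound as $\delta\to0$. We construct an orbit in $d=1$ with one unclipped step per half-period. Put
$$g=\frac{1+\alpha_1}{1+\alpha_1/4}-1,\qquad N=\lfloor(g/\delta)^{1/3}\rfloor,\qquad\gamma=-\tfrac N2\ln\beta\sim\tfrac12N\delta.$$
For $0<\theta\le\gamma/N$, set $\omega=(\pi-\theta)/N$, $k=1+\beta-2\sqrt\beta\cos\omega\sim\pi^2/N^2$, and
$$y_t=\beta^{t/2}\Big(\cos\omega t-\frac{e^\gamma-\cos\theta}{\sin\theta}\sin\omega t\Big),\qquad0\le t\le N.$$
Then $y_0=1$ and $y_N=-1$. Extend the sequence by $y_{t+N}=-y_t$. Substitution gives
$$y_{t+1}-(1+\beta)y_t+\beta y_{t-1}=-\big(k+r\mathbf 1_{\{N\mid t\}}\big)y_t,\qquad r=2\sqrt\beta\,\sin\omega\,\frac{\cosh\gamma-\cos\theta}{\sin\theta}.$$
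At $\theta=\gamma/N$ we have $r\sim\pi\gamma$, so $r/k\to g/(2\pi)<g$. For fixed $\delta$, $r/k\to\infty$ as $\theta\downarrow0$. We may therefore choose $\theta$ with $r=gk$.

For $0<t<N$ we have $\sin\omega t\ge\sin\omega$. Also $(e^\gamma-\cos\theta)/\sin\theta\ge\gamma/\theta\ge N$. So
$$-y_t\ge e^{-\gamma}(N\sin\omega-1)=\pi-1+o(1)>2.$$
Take $u_t=\frac12\sqrt{\alpha_1}\,y_t$ and $A=(1+\alpha_1)k$. When $N\nmid t$, the clip is active and $A\phi(u_t)=ku_t$. When $N\mid t$, we have $A\phi(u_t)=(1+g)ku_t=(k+r)u_t$. Thus $u$ is a nonzero periodic solution of (1), with
$$\alpha_0H=A/\delta\sim\pi^2(1+\alpha_1)g^{-2/3}\delta^{-1/3}.\qquad∎$$

### 4.3 The unclipped gate

Part (c) is proved in Appendices A–C. Informally, the constant arises as follows. A particle passing the origin at speed $P$ can gain energy of order $e^{-2\pi/P}$. It then climbs the logarithmic potential for roughly $e^{P^2/(2a)}$ steps and loses roughly $\delta e^{P^2/(2a)}$ to friction. The gain can win once $\ln(1/\delta)$ exceeds
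$$\min_{P>0}\Big(\frac{2\pi}P+\frac{P^2}{2a}\Big)=\Big(\frac{27\pi^2}{2a}\Big)^{1/3}. \tag{8}$$

### 4.4 Starting from rest

**Corollary 4.2.** *Each one-dimensional example constructed for (b) and (c) has a nonconvergent run with $v_0=0$.*

*Proof.* After a time shift, each example has an orbit with $u_{t+N}=-u_t$ and $u_0>0$. The update $\Psi$ of $(u_t,u_{t+1})$ is a homeomorphism of the plane, and the origin is locally asymptotically stable. Let $\mathcal C$ be the closed invariant set of states that do not converge to the origin. Let $\Gamma$ be its component containing the periodic state.

If $\Gamma$ were bounded, it would have a bounded open neighborhood $O$ whose boundary misses $\mathcal C$. Then $\Psi^n(\partial O)\to0$ uniformly, and hence $\Psi^n(O)\to0$. This is impossible, so $\Gamma$ is unbounded.

Suppose no state of $\mathcal C$ has $u_0=0$. By invariance and connectedness, $(-1)^ju_{jN}>0$ on $\Gamma$ for all $j\ge0$. Normalize states of $\Gamma$ tending to infinity and pass to a limit. This gives a nonzero solution $y$ of the linear recursion with coefficient $A/(1+\alpha_1)$ such that $(-1)^jy_{jN}\ge0$ for all $j$.

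In (b), $(-1)^jy_{jN}$ is a nonzero multiple of $\beta^{jN/2}\sin(\theta'-j\theta)$ for some $\theta'$, so it takes both signs. In (c), $y_t=c_1+c_2\beta^t$ eventually has a fixed nonzero sign. Both cases are contradictions. ∎

## 5 An Exact Benchmark

Take $\beta=0.9$ and the recommended defaults $\beta_3=1$, $\alpha_1=10$. The claimed stability range is $\alpha_0L<38$, and the earlier proof requires $\alpha_0L<3.8/11<0.35$. Condition (3) certifies $\alpha_0L\le5.99$.

Now take $d=1$ and $\alpha_0H=2331/106<22$. Let
$$u_0=\sqrt{10/53},\qquad u_1=u_0/2,\qquad u_{t+2}=-u_t.$$
Then $A/(1+u_0^2)=1.85$ and $A/(1+u_1^2)=2.1$ exactly, so this sequence solves (1). Its two-step Jacobian has determinant $0.81$ and trace
$$\big(1.9-1.85\cdot\tfrac{43}{63}\big)\big(1.9-2.1\cdot\tfrac{101}{111}\big)-1.8=-1.8068\ldots$$
The trace has modulus less than $1.81$, so this four-cycle is attracting. The claimed range therefore fails on an open set of initial states, and $5.99\le B_*(0.9,10)<22$.

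## 6 Related Work

**Velocity regularization.** Momentum with a nonquadratic kinetic energy appears in Hamiltonian descent (Maddison et al., 2018). Itin (2026) identifies the VRAdam gate with the nonconvex energy $K$ and analyzes its period-two orbits above the edge of stability. That work also reports a numerical cycle below the edge for a different kinetic map. Our results locate the loss of global stability below the edge.

**Heavy-ball stability and cycles.** Lessard et al. (2016) and Goujaud et al. (2023) construct heavy-ball cycles by choosing a nonquadratic objective. In our setting the objective is quadratic and the nonlinearity is prescribed. Our argument for $\beta\le1/5$ uses the multiplier technique of Lessard et al. For strongly convex objectives, the corresponding range is $\beta\le\sqrt5-2$ (Pasechnyuk-Vilensky and Takáč, 2026).

**Modified energies.** Exponentially accurate energy conservation goes back to Neishtadt (1984) and Benettin and Giorgilli (1994). Muehlebach and Jordan (2021) and Orvieto (2026) balance such errors against friction in optimization. Orvieto's step sizes scale as $\delta^{2/3}$ for Lipschitz Hessians, the same exponent as for $a$ in part (b), and lose only logarithmic factors for analytic objectives. Those guarantees assume strong convexity and a bound on the initial error. They do not cover (1), where the clipped Hessian is discontinuous, the unclipped potential is nonconvex, and the initial state is arbitrary.

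**Techniques.** The field $w$ is a discrete analogue of the multiplier of Morawetz (1968). Gelfreich and Vieiro (2018) use high-order differences along orbits to construct adiabatic invariants. Appendix C follows the energy-balance idea of Melnikov (1963).

## 7 Discussion

**Limitations.** Like the theorem it replaces, Theorem 4.1 concerns quadratics with exact gradients and no second-moment scaling. Part (b) determines the order but not the constant. Part (c) is asymptotic and should not be used as a numerical estimate at $\beta=0.9$.

**Summary and future work.** The clip determines how much of the linearly stable range is globally stable. With a fixed clip the fraction is of order $(1-\beta)^{2/3}$, and without one it is of order $\ln^{-3}\frac1{1-\beta}$. The transition between these laws, when $\alpha_1$ grows as $\beta\to1$, remains open.

## Appendix A: Bounding the Energy Error

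Throughout the appendices, $\alpha_1=\infty$, $\Lambda$ is large, and $\varepsilon\in(0,\frac1{10})$ is fixed. The positive constants $c,C$ may change from line to line and depend on fixed parameters such as $\varepsilon$. They never depend on $\Lambda$, $d$, $A$ or the orbit. Put $n=\lceil\Lambda^2\rceil$ and $\ell=n^2$.

**A high-order derivative.** Let $Df(t)=\sum_{k=1}^nd_k\big(f(t+k)-f(t-k)\big)$ be the operator with symbol $im(\omega)$, where
$$m(\omega)=\sin\omega\sum_{k=0}^{n-1}\frac{4^k(k!)^2}{(2k+1)!}\sin^{2k}\frac\omega2.$$
The coefficients lie in $(0,1]$. By the Taylor series of $\arcsin x/\sqrt{1-x^2}$, the untruncated expression equals $\omega$ for $|\omega|<\pi$. Hence $|m|\le\pi$, $|d_k|\le\pi$, $m'(0)=1$, and
$$m(\omega)\sin\omega\ge\sin^2\omega\ \text{ for all }\omega,\qquad|m(\omega)-\omega|\le Ce^{-cn}\ \text{ for }|\omega|\le(1-\varepsilon)\pi. \tag{9}$$

**A window.** Let $\chi(z)=Z^{-1}\cos^{2n}(\pi z/4\ell)$. Set $\chi_t=\chi(t)$ for integers $|t|\le\ell/2$, and $\chi_t=0$ otherwise. Choose $Z\ge1$ so that $\sum_t\chi_t=1$. The local error in the chain rule is
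$$R_j=\sum_t\big[\chi_{t-j}\,\phi(u_t)\cdot(Du)_t+(D\chi)_{t-j}K(u_t)\big].$$
Let $P_j=\max_{|t-j|\le\ell+1}|p_t|$. Let $r_j$ be the minimum of $\sqrt{1+|x|^2/2}$ over the convex hull of $\{u_t:|t-j|\le\ell\}$.

**Lemma A.1.** *If $0\preceq A\preceq200\Lambda^{-3}I$ and $0\le\delta\le e^{-\Lambda}$, every solution of (1) satisfies*
$$|R_j|\le\Lambda^CP_j^2\exp\big(-2\pi(1-\varepsilon)^2\min\{\Lambda,r_j/P_j\}\big).$$
*In particular, $|R_j|\le\Lambda^CP_j^2e^{-5\Lambda}$ when $r_j\ge\Lambda P_j$.*

*Proof.* Take $j=0$ and drop this index. The operator $D$ is skew-adjoint and annihilates constants. So $R$ is unchanged if $K$ is replaced by $\tilde K(u)=K(u)-K(u_0)-\phi(u_0)\cdot(u-u_0)$ and $\phi$ by $\nabla\tilde K$. This gives $|R|\le\Lambda^CP^2$. We may therefore assume $P>0$ and
$$T:=(1-\varepsilon)\min\{\Lambda,r/P\}\ge1.$$

*Step 1: a complex domain.* Let $\Omega\subset\mathbb C^d$ be the convex set of points within distance $(1-\varepsilon/2)r$ of the convex hull. Extend the dot product bilinearly. If $w\in\Omega$ and $x$ is its nearest point in the hull, then
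$$\operatorname{Re}(1+w\cdot w)\ge1+\tfrac12|x|^2-|w-x|^2\ge\tfrac\varepsilon2\big(1+\tfrac12|x|^2\big).$$
Also $|w|\le C(1+|x|)$. Thus $K$ is holomorphic near $\Omega$, and $\phi$ and $\phi'$ are bounded by $C$ on $\Omega$.

*Step 2: smoothing.* Extend $u|_{[-\ell,\ell]}$ by even reflection at $\pm\ell$ and interpolate linearly. The result $\tilde u$ is $P$-Lipschitz and $4\ell$-periodic. Let $g$ be the centered Gaussian density with standard deviation $\sigma=\Lambda^{5/4}$, and put $U_0=g*\tilde u$. This function is entire, and its values on the real axis lie in the hull. For $|y|\le T$,
$$|U_0(x+iy)-U_0(x)|\le TPe^{T^2/2\sigma^2}\le(1-3\varepsilon/4)r.$$

Let $\Delta^2$ be the centered second difference. For integer $t$ and $s\ge0$,
$$\tilde u(t+s)+\tilde u(t-s)-2\tilde u_t=\sum_k(s-|k|)_+\Delta^2\tilde u_{t-k}.$$
Hence $U_0-\tilde u=G*\Delta^2\tilde u$ on the integers, where $G_k=\int g(s)(s-|k|)_+ds$. These weights satisfy $\sum_kG_ke^{|k|/\sigma}\le C\sigma^2$.

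Define $\mathcal NU(z)=\delta(U(z)-U(z-1))+A\phi(U(z))$. On the integers,
$$\tilde u=U_0+G*(\mathcal N\tilde u-\zeta),\qquad\zeta:=\Delta^2\tilde u+\mathcal N\tilde u. \tag{10}$$
By (1), $\zeta_t=0$ for $|t|<\ell$. Moreover $|\zeta_t|\le5P$ everywhere, since $|A\phi(u_t)|=|\beta p_t-p_{t+1}|\le2P$ for $|t|\le\ell$.

*Step 3: analytic interpolation.* Consider $4\ell$-periodic functions that are continuous on $|\operatorname{Im}z|\le T$ and holomorphic inside, with the supremum norm. Let $G*$ act by integer shifts. Functions in the ball $\|U-U_0\|\le\varepsilon r/4$ take values in $\Omega$. On this ball, $G*\mathcal N$ has size $O(\Lambda^{-1/2}r)$ and Lipschitz constant $C\sigma^2(\delta+\|A\|)=O(\Lambda^{-1/2})$. The contraction principle gives a solution of
$$U=U_0+G*\mathcal NU.$$
Comparing $\mathcal NU$ with the constant $\mathcal Nu_0=A\phi(u_0)$ shows that $\|U-u_0\|\le\Lambda^CP$. The same Lipschitz bound holds in the weighted norm $\sup_{t\in\mathbb Z}e^{-|t|/\sigma}|\cdot|$. Subtracting (10) therefore gives
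$$|U(t)-u_t|\le C\sigma^2Pe^{-(\ell-|t|)/\sigma}\qquad(|t|\le\ell).$$

*Step 4: cancellation.* Put $V=U-u_0$, $\Phi=\nabla\tilde K(U)$ and $k=\tilde K(U)$. On the strip, $|V|,|\Phi|\le\Lambda^CP$, $|k|\le\Lambda^CP^2$ and $|\chi|\le C$. Also $\chi(t)\le e^{-cn}$ for $\ell/2\le|t|\le2\ell$. Up to an error $\Lambda^CP^2e^{-cn}$, $R$ is thus the sum of
$$F=\chi\,\Phi\cdot DV+k\,D\chi$$
over the integers in one period.

A periodic function bounded by $M$ on the strip has Fourier coefficients at most $Me^{-T|\omega|}$, for $\omega\in\frac{\pi}{2\ell}\mathbb Z$. The sum of $F$ differs from its integral over a period only through the frequencies in $2\pi\mathbb Z\setminus\{0\}$. The difference is therefore at most $\Lambda^CP^2e^{-2\pi T}$.

Finally, $\int(\chi k)'=0$ and $k'=\Phi\cdot V'$. Parseval's identity gives
$$\Big|\int F\Big|=\Big|\int\chi\Phi\cdot(DV-V')+k(D\chi-\chi')\Big|\le\Lambda^CP^2\sum_\omega|m(\omega)-\omega|e^{-2T|\omega|}.$$
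By (9), this is at most $\Lambda^CP^2e^{-2\pi(1-\varepsilon)T}$. ∎

## Appendix B: Stability Proof without the Clip

Fix $0<\kappa<27\pi^2/2$. Let $\delta=e^{-\Lambda}$, $a=\kappa\Lambda^{-3}$ and $0\prec A\preceq aI$. Take a stationary solution and put $S=\mathbb E|p_0|^2$. By Lemma 3.1, the lower bound in (c) follows if $S=0$ for large $\Lambda$.

We use the inequality $|\phi(u)|\le(1+(\nu\cdot u)^2)^{-1/2}$, valid for every unit vector $\nu$.

**Step 1: all speeds are at most $120/\Lambda$.** Suppose a bounded two-sided orbit has $M=\sup_t|p_t|>120/\Lambda$. Shift time so that $|p_0|\ge3M/4$, and put $\nu=p_0/|p_0|$. We claim that $\beta^j\,\nu\cdot p_{-j}\ge M/2$ for $0\le j\le\lceil1/\delta\rceil$.

If the claim holds below $j$, the numbers $\nu\cdot u_{-1},\dots,\nu\cdot u_{-j}$ are $M/2$-separated. So $\sum_{i=1}^j|\phi(u_{-i})|\le2+8\Lambda/M$. Iterating (1) gives
$$\beta^j\,\nu\cdot p_{-j}\ge\tfrac34M-a(2+8\Lambda/M)\ge M/2,$$
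which proves the claim. At $j=\lceil1/\delta\rceil$ it gives $M/e\ge M/2$, a contradiction.

**Step 2: a fast passage is followed by a long flight.** Call a time $s$ a *passage* if $|p_s|\ge1/\Lambda$ and $|u_s|\le\ell$. For a passage, set $P=|p_s|$, $\nu=p_s/P$, $\xi_t=\nu\cdot p_t$, $y_t=\nu\cdot u_t$, and
$$N_s=\exp\big((1-\varepsilon)\min\{\Lambda,P^2/(2a)\}\big).$$
We claim that $\xi_t\ge\frac12\sqrt\varepsilon P$ for $s\le t\le s+N_s$. While this holds,
$$\xi_{t+1}\ge\beta\xi_t-a(1+y_t^2)^{-1/2}>0.$$
Since $y_t-y_{t-1}=\xi_t=O(1/\Lambda)$, squaring gives
$$\xi_{t+1}^2\ge\xi_t^2-2\delta-2a(1+o(1))\big(\operatorname{arsinh}y_t-\operatorname{arsinh}y_{t-1}\big).$$
Sum from $s$ to $t$, using $|y_{s-1}|\le\ell+1$ and $y_t\le\ell+N_s$. This yields
$$\xi_{t+1}^2\ge P^2-2\delta N_s-2a(1+o(1))\big(\ln N_s+C\ln\Lambda\big)\ge(\varepsilon-o(1))P^2,$$
and the claim follows by induction.

During this flight, $y_t>\ell$ once $t-s>4\ell\Lambda/\sqrt\varepsilon$. Hence $[s,s+N_s]$ contains at most $\Lambda^C$ passages.

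Now count the passages $s$ with $0\in[s,s+N_s]$. All of them lie in the interval of the earliest one, so there are at most $\Lambda^C$. There are none unless $|p_0|\ge\sqrt\varepsilon/(2\Lambda)$. The count is therefore at most $\Lambda^C|p_0|^2$. Taking expectations and using stationarity,
$$\mathbb E\big[N_0\mathbf 1_{\{0\text{ is a passage}\}}\big]\le\Lambda^CS. \tag{11}$$

**Step 3: friction dominates.** For $P\le120/\Lambda$, equation (8) gives
$$\frac{2\pi(1-\varepsilon)^2}P+(1-\varepsilon)\min\Big\{\Lambda,\frac{P^2}{2a}\Big\}\ge(1-\varepsilon)^2\Lambda\min\Big\{1+\frac\pi{60},\Big(\frac{27\pi^2}{2\kappa}\Big)^{1/3}\Big\}.$$
Choose $\varepsilon$ so that the right side is at least $(1+c)\Lambda$. Then every passage satisfies
$$e^{-2\pi(1-\varepsilon)^2/|p_s|}\le\delta e^{-c\Lambda}N_s.$$

If $r_0<\Lambda P_0$, then $P_0>1/\Lambda$ and $r_0\le120$. By Step 1, the time attaining $P_0$ is then a passage. So in all cases Lemma A.1 gives
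$$|R_0|\le\Lambda^Ce^{-5\Lambda}P_0^2+\Lambda^C\delta e^{-c\Lambda}\sum_{|s|\le\ell+1}N_s\mathbf 1_{\{s\text{ is a passage}\}}.$$
By (11) and $\mathbb EP_0^2\le(2\ell+3)S$, we obtain $\mathbb E|R_0|\le\Lambda^Ce^{-c\Lambda}\delta S$.

On the other hand, $\mathbb ER_0=\mathbb E[\phi(u_0)\cdot(Du)_0]$. Substitute (4) and work in each eigendirection of $A$. The term containing $q_0$ vanishes, because $q$ has a real symbol and $D$ an imaginary one. The symbol of $s$ is $i\sin\omega$, so (9) and (5) give
$$-\mathbb ER_0\ge\frac\delta a\,\mathbb E|s_0|^2\ge\frac{\delta}{2a}S.$$
For large $\Lambda$, the two bounds force $S=0$. ∎

## Appendix C: Periodic Orbits without the Clip

Fix $\kappa\in(27\pi^2/2,200)$, and let $d=1$, $A=a$ and $\delta=e^{-\Lambda}$. We construct a nonzero orbit with $u_{t+N}=-u_t$ for some $a\le\kappa\Lambda^{-3}$. This proves the upper bound in (c).

By (8), we can choose $\lambda$ slightly above $(2\pi\kappa)^{1/3}$ and $\kappa'$ slightly below $\kappa$ so that
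$$\frac{\lambda^2}\kappa>\frac{2\pi}\lambda,\qquad\frac{\lambda^2}{2\kappa'}+\frac{2\pi}\lambda<1.$$
Put $P=\lambda/\Lambda$, $\mu=e^{-2\pi/P}$, $I=[\kappa'\Lambda^{-3},\kappa\Lambda^{-3}]$ and $Y=e^{P^2/(2a)}$. Then
$$Y^{-2}+\delta Y\le\mu e^{-c\Lambda}\qquad(a\in I). \tag{12}$$
Consider the two-sided orbit with $u_0=-\theta P$ and $u_1=(1-\theta)P$, where $\theta\in[\frac14,\frac34]$. Define
$$J(\theta,a,\delta)=\sum_{j=1-2\ell}^{2\ell}R_j.$$

For widely separated integers $j_0<j_1$, put $X_t=\sum_{j=j_0}^{j_1}\chi_{t-j}$. Then
$$\sum_{j=j_0}^{j_1}R_j=\sum_tX_t\,\phi(u_t)(Du)_t+\sum_t(DX)_tK(u_t). \tag{13}$$
At distance more than $\ell$ from both endpoints, $X$ is the indicator of $[j_0,j_1]$ and $DX=0$. The sequence $DX$ sums to $1$ near $j_0$ and to $-1$ near $j_1$.

**Step 1: free motion.** Take $a=\delta=0$ and $\theta=\frac14$, so that $u_t=P(t-\frac14)$ and $Du=P$. Apply (13) with $j_1=1-j_0=\lceil e^{2\Lambda}\rceil$. Up to $O(\Lambda^Ce^{-2\Lambda})$, the right side is the symmetric sum
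$$\sum_{t\in\mathbb Z}\operatorname{Re}\frac1{t-\frac14+i/P}=\operatorname{Re}\,\pi\cot\pi\Big(-\frac14+\frac iP\Big)=-\frac\pi{\cosh(2\pi/P)}.$$
By Lemma A.1, each $R_j$ not included in $J$ is $O(\Lambda^Ce^{-5\Lambda})$. Since $\mu\ge e^{-\Lambda}$, we obtain $|J(\frac14,0,0)|\ge\mu$.

**Step 2: an interval on which $J$ is large.** Allow complex parameters $|a|\le\Lambda^{-5/2}$ and $|\delta|\le\Lambda^{-5}$. We claim that $|p_t-P|\le P/10$ for $|t|\le3\ell$. As long as this holds,
$$|u_t-P(t-\theta)|\le\tfrac1{10}P|t-\theta|,\qquad\operatorname{Re}u_t^2\ge\tfrac12|u_t|^2,\qquad|\phi(u_t)|\le\frac C{P|t-\theta|}. \tag{14}$$
The total change of $p_t$ is then at most $C(|a|P^{-1}\ln\ell+|\delta|\ell P)=o(P)$. Induction in both time directions proves the claim.

Consequently $J$ is holomorphic in $(a,\delta)$ on this polydisc and is bounded by $\Lambda^C$. Cauchy's estimates have two consequences:

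- $J(\theta,a,e^{-\Lambda})=J(\theta,a,0)+O(\Lambda^Ce^{-\Lambda})$.
- On $I$, the function $J(\frac14,\cdot,0)$ is within $e^{-2\Lambda}$ of its Taylor polynomial $Q$ at $0$ of degree $k=\lceil6\Lambda/\ln\Lambda\rceil$.

Split $I$ into $2k+1$ equal closed intervals. In the odd-numbered ones, choose minimizers $a_0<\dots<a_k$ of $|Q|$. Since $|a_i-a_j|\ge|i-j||I|/(2k+1)$, Lagrange interpolation gives
$$\mu\le|Q(0)|\le\frac1{k!}\Big(\frac{2(2k+1)\kappa}{\kappa-\kappa'}\Big)^k\max_i|Q(a_i)|\le C^k\max_i|Q(a_i)|.$$
Hence $|Q|\ge\mu e^{-o(\Lambda)}$ throughout one of these intervals, which we call $I'$.

For $\delta=0$, the symmetry $u_t\mapsto-u_{1-t}$ gives $J(1-\theta,a,0)=-J(\theta,a,0)$. Returning to $\delta=e^{-\Lambda}$, we conclude:

$(\ast)$ On $I'$, the functions $J(\frac14,\cdot,\delta)$ and $J(\frac34,\cdot,\delta)$ have fixed opposite signs and modulus at least $\mu e^{-o(\Lambda)}$. Across $I'$, $\ln Y$ changes by at least $c\Lambda/k$, which tends to infinity.

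**Step 3: turning points.** Let $a\in I'$. Consider times $1\le t\le\Lambda^3Y$ with $p_1,\dots,p_t\ge0$. These speeds are at most $2P$, and (1) gives
$$p_{t+1}^2=P^2-\sum_{s=1}^t\big(a\phi(u_s)+\delta p_s\big)(p_s+p_{s+1}).$$
Since $\phi$ has bounded variation on $\mathbb R$, the Riemann sum $\sum_s\phi(u_s)(p_s+p_{s+1})$ equals $2K(u_t)+O(P)$. Using (12),
$$p_{t+1}^2=2a\big(\ln Y-K(u_t)+o(1)\big). \tag{15}$$
Thus $P/4\le u_t\le2Y$, and $p_t$ drops by at least $a/(4Y)$ per step. There is therefore a first index $t_+<\Lambda^3Y$ with $p_{t_+}\ge0>p_{t_++1}$. As $|p_{t_++1}|\le a$, (15) gives $u_{t_+}=(1+o(1))Y$.

By (15), $p_{t+1}\ge\sqrt a$ while $u_t\le Y/2$, and $p_{t+1}\le2\sqrt a$ afterwards. Together with the deceleration bound, this gives $t_+\asymp Y/\sqrt a$.

The sequence $-u_{1-t}$ solves (1) with $(\beta,a)$ replaced by $(1/\beta,a/\beta)$. By (12), the same estimates apply to it. They give the preceding turning index $t_-<0$, with
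$$p_{t_-}\le0<p_{t_-+1},\qquad u_{t_-}=-(1+o(1))Y,\qquad|t_-|\asymp Y/\sqrt a.$$
Within $2\ell$ steps of $t_\pm$, iterating (1) gives $|p_t|+|u_t-u_{t_\pm}|\le\Lambda^C/Y$.

Define
$$Y_\pm=|u_{t_\pm}|,\qquad\tau_\pm=t_\pm+\frac{|p_{t_\pm}|}{\delta|p_{t_\pm}|+a\phi(Y_\pm)}\in[t_\pm,t_\pm+1). \tag{16}$$
The numbers $\tau_\pm$ are zeros of the linear interpolant of $p$, which is strictly monotone near them. They are therefore continuous in $(\theta,a)$. The amplitudes $Y_\pm$ are also continuous, because $t_\pm$ jumps only where two consecutive positions coincide.

**Step 4: energy balance.** Apply (13) with $j_0=t_-$ and $j_1=t_+$. The last sum equals $K(Y_-)-K(Y_+)+O(\Lambda^CY^{-2})$.

In the other sum on the right, substitute $a\phi(u_t)=-(p_{t+1}-p_t)-\delta p_t$. Friction contributes $O(\Lambda^C\delta Y)$. For the remaining term, use $u_{t+k}-u_{t-k}=\sum_{i=1}^k(p_{t+i}+p_{t+1-i})$ and
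$$(p_{t+1}-p_t)(p_{t+i}+p_{t+1-i})=(p_{t+1}p_{t+i}-p_{t+1-i}p_t)+(p_{t+1-i}p_{t+1}-p_tp_{t+i}).$$
Each bracket on the right is a difference of two shifts of one sequence. The sum thus telescopes to terms within $2\ell$ of $t_\pm$, of total size $O(\Lambda^CY^{-2})$.

On the left of (13), every $R_j$ not included in $J$ has $r_j\ge cP\ell\ge\Lambda P_j$, by (14) and Step 3. By Lemma A.1, these terms total $O(\Lambda^CYe^{-5\Lambda})$. Using (12),
$$K(Y_-)-K(Y_+)=J(\theta,a,\delta)+O(\mu e^{-c\Lambda}).$$

**Step 5: closing the orbit.** Consider the rectangle $[\frac14,\frac34]\times I'$. By Step 4 and $(\ast)$, $Y_+-Y_-$ has opposite signs on the sides $\theta=\frac14$ and $\theta=\frac34$. Also $\tau_+-\tau_-\asymp Y/\sqrt a$ uniformly. By $(\ast)$, there is then an integer $N$ such that $\tau_+-\tau_--N$ has opposite signs on the other two sides.

The Poincaré–Miranda theorem states that two continuous functions with these sign patterns have a common zero. At that zero, $Y_+=Y_-$ and $\tau_\pm$ have equal fractional parts. By (16), $t_+-t_-=N$ and $|p_{t_+}|=|p_{t_-}|$. Hence
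$$(u_{t_+},p_{t_+})=-(u_{t_-},p_{t_-}).$$
Since (1) is odd, $u_{t+N}=-u_t$ for all $t$. Thus $B_*(\beta,\infty)\le\kappa/(\delta\Lambda^3)$ for all large $\Lambda$. Together with Appendix B, this proves Theorem 4.1(c). ∎
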